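\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\CH}{\mathcal{H}}
\newcommand{\SN}{\mathscr{N}}
\newcommand{\SL}{\mathscr{L}}
\newcommand{\SD}{\mathscr{D}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\fw}{\mathrm{fw}}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title[Exactly Gaussian Fluctuations for Continuous-Time SGD]{Exactly Gaussian Fluctuations for Continuous-Time Stochastic Gradient Descent via Time Reversal}
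\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Quantitative central limit theorems for Stochastic Gradient Descent in Continuous Time ({\sc sgdct}) bound the Wasserstein distance between the rescaled iterates and a Gaussian law. We ask whether this distance can be zero. For reversible data and a drift that is affine in the parameter, it suffices to exchange the two observations used in each update. For every constant learning rate $\alpha$, the stationary error of the resulting online algorithm is exactly Gaussian, with covariance $\frac{\alpha}{2}\Id$, and is independent of the current observation. This holds in every dimension, including infinite-dimensional kernel models. In the scalar case we classify all recursions with an exact law of this kind, and find that they are all exchanged updates. At the scale $\sqrt t$, the attainable variances are determined by the infimum of the instantaneous Fisher information, in place of its mean. For learning rates of order $t^{-\beta}$, $0<\beta<1$, the exchange improves the Wasserstein rate from $t^{-\beta/2}$ to $t^{\beta/2-1}$, and we compute the constant.
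\end{abstract}

\maketitle

\section{Introduction}
Stochastic Gradient Descent in Continuous Time ({\sc sgdct}), introduced in \cite{SS17}, estimates the drift of a diffusion while its path is being observed, without storing past data. Error bars for such an algorithm come from a Gaussian approximation, so their reliability depends on how far the iterates are from Gaussian.

To state our question, let the data solve the stochastic differential equation
\begin{equation}\label{E:X}
dX_t=f^*(X_t)\,dt+dW_t,
\end{equation}
with unknown drift $f^*$ and invariant measure $\mu$. Given a model $f(x,\theta)$ and a learning rate $\alpha_t$, {\sc sgdct} minimizes $\bar g(\theta)\triangleq\frac12\int|f(x,\theta)-f^*(x)|^2\mu(dx)$ through the update
\begin{equation}\label{E:forward}
d\theta^{\fw}_t=\alpha_t f_\theta(X_t,\theta_t^{\fw})\big[dX_t-f(X_t,\theta^{\fw}_t)\,dt\big].
\end{equation}
We call \eqref{E:forward} the \emph{forward} algorithm, since it learns by predicting the next observation.

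Let $\theta^*$ minimize $\bar g$, let $C_{\bar g}$ be the convexity constant of $\bar g$, and take $\alpha_t=C_\alpha/(C_0+t)$. Sirignano and Spiliopoulos \cite{SS20} proved that $\sqrt t(\theta^{\fw}_t-\theta^*)$ is asymptotically Gaussian. Bourguin, Dhama and Spiliopoulos \cite{BDS26} used Malliavin calculus to bound the Wasserstein error by $Kt^{-1/4}\log t$ when $C_{\bar g}C_\alpha\ge\frac34$, and by $Kt^{1/2-C_{\bar g}C_\alpha}$ when $\frac12<C_{\bar g}C_\alpha<\frac34$. We ask the following question.
\begin{center}
\emph{Is there an algorithm of this type for which the error is zero?}
\end{center}
Even for a model that is affine in $\theta$, there are two obstacles. The iterate weights the past noise by a random integrating factor. Moreover, this factor anticipates the noise it multiplies, because the same Brownian motion drives the data.

The setting of \cite{BDS26} has a feature that is not used there: a stationary one-dimensional diffusion is reversible. One may therefore learn $f^*$ by predicting the \emph{previous} observation from the current one. We call the resulting algorithm \emph{backward} {\sc sgdct}. It still runs forward in time, with the same memory as \eqref{E:forward}, and it overcomes both obstacles.

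We prove four results. First, for an affine model and any constant learning rate $\alpha$, the invariant law of the data and the backward iterate is exactly
\[
\mu\otimes\SN\big(\theta^*,\tfrac{\alpha}{2}\Id\big).
\]
No smallness of $\alpha$ is needed, and the covariance involves nothing unknown. The parameter may also lie in a Hilbert space, in which case the limiting error is exactly white noise (Theorem \ref{T:exact}). Second, in the scalar case, every recursion that propagates a product law of this form is a backward recursion, and the model must be affine (Theorem \ref{T:class}). Third, for bounded $f_\theta$, the law $\SN(\theta^*,\Sigma/t)$ is attained at every $t>0$ by a backward recursion if $\Sigma\inf_x f_\theta^2>1$, and by no estimator of any kind if $\Sigma\inf_x f_\theta^2<1$ (Theorem \ref{T:root-t}). Fourth, for $\alpha_t$ of order $t^{-\beta}$, we find the exact asymptotics of the Wasserstein error. For $\beta<1$ it is smaller than $t^{-1/2}$ (Theorem \ref{T:rate}).

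The main idea is that, seen from the terminal time, the backward iterate is a martingale whose bracket telescopes to a constant. Two further steps are more technical. In infinite dimension the integrating factor does not contract in norm, and we prove its strong convergence by a trace estimate that uses reversibility a second time (Proposition \ref{P:eta}). For decreasing learning rates the bracket is random, and we expand the conditional density of the iterate with two Poisson equations (Proposition \ref{P:expansion}).

We turn to earlier work. For discrete-time stochastic approximation with Markovian data and constant step $\alpha$, the stationary iterate generally has a bias of order $\alpha$ \cite{HCX23}. Its normalized law is within $O(\sqrt\alpha\log(1/\alpha))$ of a Gaussian \cite{W26}. This was improved to $O(\sqrt\alpha)$ in \cite{Seo26,ZX26a}, and \cite{Seo26} gives a matching lower bound. For steps of order $k^{-\beta}$, $\beta<1$, the sharp rate is $k^{-\beta/2}+k^{\beta-1}$ \cite{ZX26b,H26}, where the second term comes from the use of the limiting variance. Backward {\sc sgdct} removes the $\sqrt\alpha$ term, and likewise the $k^{-\beta/2}$ term. Those papers cover more general recursions, and our gain depends on reversibility.

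Several of our ingredients have precedents. Li and Wu \cite{LW26} use telescoping for least-squares {\sc sgd} with Gaussian errors that are independent of the whole design. They obtain a conditionally Gaussian iterate with a random covariance. That independence fails for \eqref{E:X}. Adapted weights built from products of contractions are used to debias least squares in \cite{DMST18,K21}, and \cite{DMST18} interprets them as {\sc sgd} run in reverse order. Our martingale is a continuous-time relative of theirs. In \cite{JKNN21}, a stored buffer is replayed in reverse order to remove bias; for us, reversibility replaces the buffer. The sequential maximum likelihood estimator of a scalar drift parameter is exactly Gaussian at a suitable stopping time \cite[Section 17.5]{LS01}. Backward martingales of reversible diffusions are classical \cite{LZ88}. Gaussian invariant measures also occur for auxiliary variables that act on the diffusion \cite{JL11,TTV12}, whereas our iterate only observes it. To our knowledge, the exact law of the backward algorithm and the classification are new.

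Section \ref{S:main} contains the assumptions and results, and Section \ref{S:proofs} deduces the theorems from propositions proved later. Section \ref{S:examples} gives examples. Sections \ref{S:reversal}, \ref{S:eta} and \ref{S:decreasing} treat time reversal, the integrating factor and decreasing learning rates, respectively. Section \ref{S:aux} collects auxiliary lemmas and standard facts.

\subsection*{Notation and conventions}
We write $d_W(V,V')\triangleq\sup_h|\BE h(V)-\BE h(V')|$, the supremum being over $1$-Lipschitz functions. The letter $N$ denotes a standard Gaussian vector, and $\mu(p)\triangleq\int p\,d\mu$. For an operator $T$, the adjoint is $T^\top$, the operator norm is $\|T\|$ and the Hilbert--Schmidt norm is $|T|$. The generator of $X$ is $\SL\triangleq\frac12\Delta+f^*\cdot\nabla$. An isonormal process on a Hilbert space is a centered Gaussian family with $\BE\,\xi(h)\xi(h')=\langle h,h'\rangle$. If $h$ is random and independent of $\xi$, then $\xi(h)\triangleq\sum_j\langle h,e_j\rangle\xi(e_j)$ for an orthonormal basis $(e_j)$. A dot denotes a time derivative. Constants $K>0$ do not depend on time and may vary between occurrences.

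\section{Problem Statement, Assumptions and Main Results}\label{S:main}
The data take values in $\BR^n$ and the parameter in a separable real Hilbert space $\CH$.

\begin{assumption}[Reversible data]\label{A:data}
The drift $f^*$ is of class $C^2$, grows at most polynomially, and satisfies $x\cdot f^*(x)\le K-C^*|x|^2$ for some $C^*>0$. Moreover, $f^*=\frac12\nabla\log m$ for a probability density $m$, and $X_0$ has law $\mu(dx)\triangleq m(x)\,dx$.
\end{assumption}

For $n=1$ the density $m$ always exists, and the dissipativity condition is weaker than the condition $f_x^*\le-C^*$ of \cite{BDS26}.

\begin{assumption}[Affine model]\label{A:model}
We have $f(x,\theta)=b(x)+\phi(x)^\top\theta$, where $\phi(x):\BR^n\to\CH$ is linear, and $x\mapsto\phi(x)$ is of class $C^1$ and grows at most polynomially. There is $\theta^*\in\CH$ with $f^*=f(\cdot,\theta^*)$. If $\phi(x)^\top h=0$ for all $x$, then $h=0$.
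\end{assumption}

The Hessian $\mu(\phi\phi^\top)$ of $\bar g$ is then of trace class. We denote its eigenvalues by $\kappa_j$.

An Euler step of length $\varepsilon$ for \eqref{E:forward} adds to $\theta$ the vector $\alpha_t\phi(X_t)[X_{t+\varepsilon}-X_t-\varepsilon f(X_t,\theta)]$. Exchanging the two observations gives $\alpha_t\phi(X_{t+\varepsilon})[X_t-X_{t+\varepsilon}-\varepsilon f(X_{t+\varepsilon},\theta)]$. This motivates the following definition. For a gain $a(t,x):\BR^n\to\CH$ of class $C^1$ in $(t,x)$, the \emph{backward recursion} is the It\^o equation
\begin{equation}\label{E:backward}
d\theta_t=-a(t,X_t)\big[dX_t+f(X_t,\theta_t)\,dt\big]-\dv a(t,X_t)\,dt.
\end{equation}
Here $\dv a\triangleq\sum_i\partial_{x_i}a_i$, where $a_1,\dots,a_n\in\CH$ are the columns of $a$. The equation is linear in $\theta$, so it has a unique global solution. \emph{Backward} {\sc sgdct} is the case $a=\alpha_t\phi$.

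\begin{theorem}[Exact Gaussian law]\label{T:exact}
Let Assumptions \ref{A:data} and \ref{A:model} hold. Let $\theta_t$ be backward {\sc sgdct} with any constant learning rate $\alpha>0$ and deterministic $\theta_0$. Set $\F_t\triangleq\sqrt{2/\alpha}\,(\theta_t-\theta^*)$.
\begin{enumerate}
\item If $\CH=\BR^d$, then $\mu\otimes\SN(\theta^*,\frac\alpha2\Id)$ is the unique invariant law of $(X_t,\theta_t)$, and
\[
d_W(\F_t,N)\le K(1+|\F_0|)\,e^{-t/K}.
\]
\item For general $\CH$ there are, on an extended probability space, isonormal processes $\xi_t$ with $\xi_t$ independent of $X_t$, such that
\[
\lim_{t\to\infty}\BE\big|\langle\F_t,h\rangle-\xi_t(h)\big|^2=0\qquad\text{for all }h\in\CH.
\]
With $\xi_t$ applied to each column, the prediction error satisfies, for all $t>0$,
\[
\BE\Big|\sqrt{2/\alpha}\,\big(f(X_t,\theta_t)-f^*(X_t)\big)-\xi_t(\phi(X_t))\Big|^2\le(1+|\F_0|^2)\sum_j\min\Big\{\kappa_j,\frac1{2\alpha t}\Big\}.
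\]
\end{enumerate}
\end{theorem}

In the remaining theorems the data and the parameter are scalar, as in \cite{BDS26}. Let $\Theta\subseteq\BR$ be a nonempty open interval. A \emph{scalar model} is a family $f(\cdot,\vartheta)$, $\vartheta\in\Theta$, of drifts that each satisfy Assumption \ref{A:data}, with invariant laws $\mu_\vartheta$. No structure in $\vartheta$ is assumed. We write $\BP_\vartheta$ for the law of the stationary data with drift $f(\cdot,\vartheta)$. A \emph{recursion} is an equation
\begin{equation}\label{E:general}
d\theta_t=A(t,X_t,\theta_t)\,dX_t+B(t,X_t,\theta_t)\,dt,
\end{equation}
where $A\in C^2$ and $B\in C^1$ are functions on $[0,\infty)\times\BR^2$ that do not depend on $\vartheta$. We require that $A,A_x,A_\theta,B$ grow at most polynomially in $\theta$ for fixed $(t,x)$. To exclude recursions that ignore the data, we also require that $\{A\ne0\}$ be dense.

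Let $v_t(\vartheta)=\Sigma(\vartheta)\nu_t$, with $\Sigma>0$ and $\nu>0$ of class $C^1$. The recursion is \emph{exact with variance $v$} if, under each $\BP_\vartheta$, the relation
\[
(X_t,\theta_t)\sim\mu_\vartheta\otimes\SN(\vartheta,v_t(\vartheta))
\]
holds for all $t\ge0$ as soon as it holds for $t=0$. This says that the joint central limit theorem has zero error.

\begin{theorem}[Classification]\label{T:class}
A recursion for a scalar model is exact with variance $v$ if and only if the following three conditions hold.
\begin{enumerate}
\item The variance $v_t$ does not depend on $\vartheta$.
\item The model is affine: $f(x,\vartheta)=b(x)+\vartheta\phi(x)$.
\item The recursion is \eqref{E:backward}, with a gain that satisfies
\begin{equation}\label{E:gain}
(a-v_t\phi)^2=v_t^2\Big(\phi^2-\frac{d}{dt}\frac1{v_t}\Big).
\end{equation}
\end{enumerate}
In particular, an exact recursion with constant variance $\alpha/2$ must be backward {\sc sgdct} with learning rate $\alpha$.
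\end{theorem}

By \eqref{E:gain}, the precision $1/v_t$ grows at rate at most $I_{\min}\triangleq\inf_x\phi(x)^2$. The Cram\'er--Rao inequality would allow the rate $\mu_\vartheta(\phi^2)$. The next theorem shows that every rate below $I_{\min}$ is attained without a Gaussian initial value, and that the restriction is not caused by recursiveness or by independence from $X_t$.

\begin{theorem}[Zero error at the scale $\sqrt t$]\label{T:root-t}
Consider a scalar model $b+\vartheta\phi$.
\begin{enumerate}
\item If $\Sigma I_{\min}>1$, then \eqref{E:backward} with the gain
\[
a(t,x)=\frac{\Sigma\,\phi(x)}{t}\Big(1+\sqrt{1-\frac1{\Sigma\,\phi(x)^2}}\,\Big)
\]
has a solution on $(0,\infty)$ such that $\theta_t$ is a function of $(X_s)_{s\le t}$ alone and
\[
\sqrt t\,(\theta_t-\vartheta)\sim\SN(0,\Sigma)\quad\text{under }\BP_\vartheta,\qquad\text{for all }t>0,\ \vartheta\in\Theta.
\]
\item Let $\phi$ be bounded. There is a constant $K$, depending only on the model, with the following property. If a possibly randomized statistic of $(X_s)_{s\le t}$ has law $\SN(\vartheta,v)$ under $\BP_\vartheta$ for all $\vartheta\in\Theta$, with a fixed $v>0$, then
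\[
1/v\le tI_{\min}+K.
\]
\item If $\sup\Theta=\infty$ and a primitive of $\phi$ is bounded above, then no such statistic exists, for any $t$ and $v$.
\end{enumerate}
\end{theorem}

Finally, we consider the usual decreasing learning rates
\begin{equation}\label{E:lr}
\alpha_t=\frac{C_\alpha}{(C_0+t)^{\beta}},\qquad C_\alpha,C_0>0,\quad0<\beta\le1,\qquad\delta\triangleq\lim_{t\to\infty}\frac1{t\alpha_t}.
\end{equation}
Thus $\delta=0$ if $\beta<1$, and $\delta=1/C_\alpha$ if $\beta=1$. Let $U$ be the primitive of $\phi$ with $\mu(U)=0$, and define $I$, $\varkappa$ and $v_t$ by
\begin{equation}\label{E:v}
I\triangleq\mu(\phi^2)=C_{\bar g},\qquad\varkappa\triangleq\mu(U\phi^2),\qquad\dot v_t=\alpha_tI(\alpha_t-2v_t),\quad v_0=\alpha_0/2.
\end{equation}

\begin{theorem}[Decreasing learning rates]\label{T:rate}
Let Assumptions \ref{A:data} and \ref{A:model} hold with $n=1$ and $\CH=\BR$, let $\delta<I$, and let $\theta_0=\theta_0^{\fw}$ be deterministic. Then $v_t/\alpha_t\to I/(2I-\delta)$, and backward {\sc sgdct} satisfies
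\[
\lim_{t\to\infty}\,t\sqrt{v_t}\;d_W\Big(\frac{\theta_t-\theta^*}{\sqrt{v_t}},N\Big)=\frac{4\beta|\varkappa|}{\sqrt{2\pi e}\,I\,(3I-2\delta)}.
\]
If $\beta<1$ and $\varkappa\ne0$, this distance has exact order $t^{\beta/2-1}$, while $d_W\big((\theta^{\fw}_t-\theta^*)/\sqrt{v_t},N\big)$ has exact order $t^{-\beta/2}$.
\end{theorem}

\begin{remark}[Comments on the rates]
For $\beta=1$, the condition $\delta<I$ reads $C_{\bar g}C_\alpha>1$, the rate is $t^{-1/2}$, and $tv_t$ converges to the limiting variance of \cite{SS20,BDS26}. For $\beta<1$, normalizing by $\alpha_t/2$ instead of $v_t$ would add an error of order $t^{\beta-1}$ for either algorithm.

A fixed learning rate does not give a consistent estimator. For a given horizon $T$, however, one can take the constant rate $\alpha=c\,T^{-1}\log T$. In the scalar case, \eqref{E:two-sided} and \eqref{E:FK} below then give $d_W(\F_T,N)\le KT^{1/2-cC_{\bar g}}$ for every $c>0$ and $T\ge2$. Every polynomial rate is thus available at the cost of a logarithmic factor in the variance.
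\end{remark}

\begin{remark}[Comments on nonlinear models]
Theorem \ref{T:class} rules out exact scalar recursions for nonlinear models, but a larger parameter space restores exactness. For $f=b+\vartheta\phi_1+\vartheta^2\phi_2$ with $\phi_1,\phi_2$ linearly independent, Theorem \ref{T:exact} applies in $\BR^2$, and the first coordinate has stationary law $\SN(\vartheta,\alpha/2)$. Example \ref{Ex:kernel} needs no parametric model. Unlike \cite{BDS26}, we do not treat misspecified models.
\end{remark}

\begin{remark}[Comments on the initial law]
The limit law in Theorem \ref{T:exact} is unchanged if $X_0=x$ is fixed. Indeed, for $s>0$ the law of $(X_u)_{u\ge s}$ is absolutely continuous with respect to the stationary path law, and their total variation distance vanishes as $s\to\infty$. In \eqref{E:Duhamel} below, the first term tends to zero as $t\to\infty$ by Proposition \ref{P:eta}(2), and the second depends only on $(X_u)_{u\ge s}$.
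\end{remark}

\section{Proofs of the Main Results}\label{S:proofs}
Let $\theta_t$ solve \eqref{E:backward}, and put $Y_t\triangleq\theta_t-\theta^*$. Then
\begin{equation}\label{E:Z}
dY_t=-a\phi^\top Y_t\,dt+dZ_t,\qquad dZ_t\triangleq-a\,(dX_t+f^*\,dt)-\dv a\,dt,
\end{equation}
with all coefficients evaluated at $(t,X_t)$. Define the integrating factor by $\partial_t\eta_{t,s}=-(a\phi^\top)(t,X_t)\,\eta_{t,s}$ and $\eta_{s,s}=\Id$. It also satisfies
\begin{equation}\label{E:eta-s}
\partial_s\eta_{t,s}=\eta_{t,s}\,(a\phi^\top)(s,X_s).
\end{equation}
Variation of constants gives
\begin{equation}\label{E:Duhamel}
Y_t=\eta_{t,s}Y_s+M_{t,s},\qquad M_{t,s}\triangleq\int_s^t\eta_{t,u}\,dZ_u.
\end{equation}
This is a pathwise Riemann--Stieltjes integral, since $u\mapsto\eta_{t,u}$ is of class $C^1$. Proposition \ref{P:coupling} couples $M_{t,s}$ with a Gaussian, and Proposition \ref{P:eta} controls $\eta_{t,s}$.

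\begin{proof}[Proof of Theorem \ref{T:exact}]
The pair $a=\alpha\phi$, $v=\alpha/2$ satisfies \eqref{E:Lyapunov}. Let $\xi$ be an isonormal process independent of $X$. By Proposition \ref{P:coupling},
\[
\xi_t(h)\triangleq\sqrt{2/\alpha}\,\langle M_{t,0},h\rangle+\xi(\eta_{t,0}^\top h)
\]
is isonormal and independent of $X_t$. By \eqref{E:Duhamel},
\begin{equation}\label{E:difference}
\langle\F_t,h\rangle-\xi_t(h)=\langle\F_0,\eta_{t,0}^\top h\rangle-\xi(\eta_{t,0}^\top h),
\end{equation}
and therefore
\begin{equation}\label{E:L2}
\BE\Big[\big|\langle\F_t,h\rangle-\xi_t(h)\big|^2\,\Big|\,X\Big]\le(1+|\F_0|^2)\,|\eta_{t,0}^\top h|^2.
\end{equation}
Expanding $h$ in a basis shows that both displays also hold when $h$ is a column of $\phi(X_t)$. Part (2) now follows from parts (1) and (2) of Proposition \ref{P:eta}.

Let $\CH=\BR^d$. Summing \eqref{E:L2} over a basis and using Proposition \ref{P:eta}(3) gives the bound on $d_W(\F_t,N)$. Now view $\xi$ and $\xi_t$ as vectors. The solution started from $\theta^*+\sqrt{\alpha/2}\,\xi$ equals $\theta^*+\sqrt{\alpha/2}\,\xi_t$ at time $t$, so the product law is invariant. Any invariant law has first marginal $\mu$, and two solutions driven by the same stationary data differ by $\eta_{t,0}(\theta_0-\theta_0')\to0$. This proves uniqueness.
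\end{proof}

Lemma \ref{L:reversal} gives $\BE M_{t,0}=0$. For $\CH=\BR$, comparing means and using \eqref{E:difference}, we obtain
\begin{equation}\label{E:two-sided}
|\F_0|\,\BE\eta_{t,0}\le d_W(\F_t,N)\le(1+|\F_0|)\,\BE\eta_{t,0}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{T:class}]
Equation \eqref{E:gain} is equivalent to $a^2-2v\phi a=\dot v$, which is \eqref{E:Lyapunov}. Sufficiency therefore follows from \eqref{E:Duhamel} and Proposition \ref{P:coupling}.

Conversely, let \eqref{E:general} be exact. Fix $\vartheta$ and write $f=f(\cdot,\vartheta)$ and $v=v_t(\vartheta)$. Let $m$ and $q(t,\cdot)$ be the densities of $\mu_\vartheta$ and $\SN(\vartheta,v)$. The generator of $(X,\theta)$ is
\[
\SL+A\,\partial_x\partial_\theta+\tfrac12A^2\partial_\theta^2+(Af+B)\,\partial_\theta.
\]
By It\^o's formula, $mq$ solves the Fokker--Planck equation weakly, and hence pointwise, since all terms are continuous. Using $m'=2fm$ and $\partial_tq=\frac12\dot v\,q_{\theta\theta}$, this equation becomes
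\[
\partial_\theta\Big[(A_x+AA_\theta+Af-B)\,q+\tfrac12(A^2-\dot v)\,q_\theta\Big]=0.
\]
The expression in brackets tends to zero as $\theta\to\infty$, so it vanishes identically. Thus
\begin{equation}\label{E:flux}
A_x+AA_\theta-B+Af(x,\vartheta)=\frac{A^2-\dot v_t(\vartheta)}{2v_t(\vartheta)}\,(\theta-\vartheta).
\end{equation}
Take $\vartheta_1\ne\vartheta_2$, and set $\rho\triangleq\dot\nu_t/\nu_t$ and
\[
D\triangleq f(x,\vartheta_1)-f(x,\vartheta_2),\qquad\ell(\theta)\triangleq\frac{\theta-\vartheta_1}{v_t(\vartheta_1)}-\frac{\theta-\vartheta_2}{v_t(\vartheta_2)}.
\]
Subtracting the two instances of \eqref{E:flux} gives
\begin{equation}\label{E:subtract}
2AD=A^2\ell+\rho(\vartheta_1-\vartheta_2).
\end{equation}

Suppose that $\Sigma(\vartheta_1)\ne\Sigma(\vartheta_2)$, so that $\ell$ is a bijection of $\BR$. Fix $(t,x)$ with $A(t,x,\cdot)\not\equiv0$. Multiplying \eqref{E:subtract} by $\ell$ yields
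\[
(A\ell-D)^2=D^2-\rho(\vartheta_1-\vartheta_2)\,\ell.
\]
The right side must be nonnegative for all $\theta$, so $\rho=0$. Then $A\ell-D$ is continuous in $\theta$ with constant square, so it is constant. Evaluating it at the zero of $\ell$ gives $A\ell\equiv0$. Hence $A(t,x,\cdot)\equiv0$, a contradiction. This proves (1).

Now $\ell=-(\vartheta_1-\vartheta_2)/v_t$, and \eqref{E:subtract} becomes
\[
A^2+2v_tA\,\frac{D}{\vartheta_1-\vartheta_2}=\dot v_t.
\]
Wherever $A\ne0$, the quotient $D/(\vartheta_1-\vartheta_2)$ is therefore independent of $\vartheta_1$ and $\vartheta_2$. This holds for a dense set of $x$, and so for all $x$ by continuity. Calling the quotient $\phi(x)$, we get (2).

For fixed $(t,x)$, the continuous function $A(t,x,\cdot)$ takes its values among the roots of $z^2+2v_t\phi z=\dot v_t$. It is thus a constant $-a(t,x)$, and $a$ satisfies \eqref{E:gain}. The right side of \eqref{E:flux} equals $a\phi\,(\theta-\vartheta)$, so $B=-a_x-a(b+\theta\phi)$. This is (3). Finally, if $v\equiv\alpha/2$, then $a(a-\alpha\phi)=0$, and the density of $\{a\ne0\}$ gives $a=\alpha\phi$.
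\end{proof}

\begin{proof}[Proof of Theorem \ref{T:root-t}]
(1) The gain is of class $C^2$ for $t>0$ and satisfies \eqref{E:gain} with $v_t=\Sigma/t$. Since $a\phi\ge1/t$, we have $\eta_{t,s}\le s/t$. Let $\theta^s$ be the solution started from $0$ at time $s>0$. It is a function of the data alone, and under $\BP_\vartheta$,
\[
\theta^s_t-\vartheta=-\eta_{t,s}\vartheta+M_{t,s}.
\]
By Lemma \ref{L:reversal} and \eqref{E:bracket}, $r\mapsto M_{t,t-r}$ is a martingale on $[0,t)$ with bracket at most $v_t$. Hence $\theta_t\triangleq\lim_{s\downarrow0}\theta_t^s$ exists almost surely. Passing to the limit in \eqref{E:Duhamel} shows that it solves \eqref{E:backward} on $(0,\infty)$. By Proposition \ref{P:coupling}, $M_{t,s}+\sqrt{v_s}\,\eta_{t,s}N\sim\SN(0,v_t)$ for $N$ independent of $X$. Since $v_s\eta_{t,s}^2\le\Sigma s/t^2\to0$, we conclude that $\theta_t-\vartheta\sim\SN(0,\Sigma/t)$.

(2) and (3). Let $T$ be such a statistic. Fix $\vartheta_0\in\Theta$, work under $\BP_{\vartheta_0}$, and let $U$ be a primitive of $\phi$. Put
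\[
S\triangleq2U(X_0)+\int_0^t\phi(X_s)\,dW_s,\qquad J\triangleq\int_0^t\phi(X_s)^2\,ds,\qquad Q(u)\triangleq\mu_{\vartheta_0}(e^{2uU}).
\]
By Girsanov's theorem, $\BP_{\vartheta_0+u}$ has density $e^{uS-u^2J/2}/Q(u)$ on $[0,t]$. So for $R>0$ and $\vartheta_0+u\in\Theta$,
\begin{equation}\label{E:LR}
\BE\big[e^{uS-u^2J/2}\,;\,|T-\vartheta_0|\le R\big]=Q(u)\int_{-R}^R\frac{e^{-(y-u)^2/(2v)}}{\sqrt{2\pi v}}\,dy.
\end{equation}
In case (3) this covers all $u>0$. In case (2), $J$ is bounded, and $S$ and $U(X_0)$ have all exponential moments. Both sides of \eqref{E:LR} are then entire in $u$, so the identity again holds for all $u>0$.

Let $j>tI_{\min}$. The path has full support, so $\BP(J\le j)>0$. Choose $R$ such that $\{J\le j,\,|S|\le R,\,|T-\vartheta_0|\le R\}$ has probability $p>0$. For $u>R$, \eqref{E:LR} gives
\[
p\,e^{-uR-u^2j/2}\le Q(u)\,e^{-(u-R)^2/(2v)}.
\]
Letting $u\to\infty$ and then $j\downarrow tI_{\min}$, we obtain
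\[
1/v\le tI_{\min}+K_0,\qquad K_0\triangleq\limsup_{u\to\infty}2u^{-2}\log Q(u).
\]
In case (2), $U$ is Lipschitz and $\mu_{\vartheta_0}$ has Gaussian tails, so $K_0<\infty$. In case (3), $U$ is bounded above, which forces $K_0\le0$ and $I_{\min}=0$. This contradicts $1/v>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:rate}]
We use the notation of Section \ref{S:decreasing}. The limit of $v_t/\alpha_t$ is in \eqref{E:asymptotics}. For $1$-Lipschitz functions $h$, integration by parts gives
\[
\sup_h\Big|\int h\,\gamma_3\,dy\Big|=\int|\gamma_2|\,dy=4\max_y|\gamma_1|=\frac{4}{\sqrt{2\pi e}\,v_t}.
\]
Proposition \ref{P:expansion} therefore yields
\[
d_W(Y_t,\sqrt{v_t}N)=\frac{4|k_t|}{\sqrt{2\pi e}\,v_t}+o(1/t).
\]
By \eqref{E:asymptotics}, $tk_t/v_t\to-\beta\varkappa/(I(3I-2\delta))$, which proves the limit.

Let $\beta<1$ and $\varkappa\ne0$. By Proposition \ref{P:forward}, $d_W(\theta^{\fw}_t-\theta^*,\sqrt{v_t}N)$ is at least $|\BE\theta^{\fw}_t-\theta^*|\sim2|\varkappa|\alpha_t/I$. It is at most $\BE|\theta_t^{\fw}-\theta_t|+O(1/t)=O(\alpha_t)$. Dividing by $\sqrt{v_t}$ finishes the proof.
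\end{proof}

\section{Examples}\label{S:examples}

\begin{example}[Ornstein--Uhlenbeck and cubic drifts]
These two models are simulated in \cite{BDS26}. For $f(x,\theta)=-\theta x$ with $\theta^*>0$, the algorithms are
\[
d\theta^{\fw}_t=\alpha_t\big[-X_t\,dX_t-\theta^{\fw}_tX_t^2\,dt\big],\qquad d\theta_t=\alpha_t\big[X_t\,dX_t+(1-\theta_tX_t^2)\,dt\big].
\]
For constant $\alpha$, the second has stationary law $\SN(\theta^*,\alpha/2)$. The lowest eigenvalue of $-\SL+\alpha x^2$ is $\Lambda\triangleq\frac12(\sqrt{\theta^{*2}+2\alpha}-\theta^*)$. By \eqref{E:two-sided} and the Feynman--Kac formula, $d_W(\F_t,N)$ has exact order $e^{-\Lambda t}$ when $\theta_0\ne\theta^*$. Here $\varkappa=-I^2$, so for $\beta<1$ the limit in Theorem \ref{T:rate} is $4\beta/(3\sqrt{2\pi e})$, whatever $\theta^*$ and $C_\alpha$ are.

For $f(x,\theta)=-\theta x^3$, backward {\sc sgdct} reads
\[
d\theta_t=\alpha_t\big[X_t^3\,dX_t+(3X_t^2-\theta_tX_t^6)\,dt\big].
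\]
Since $m\propto e^{2\theta^*U}$ and $I\propto(\theta^*)^{-3/2}$, we have $\varkappa=\frac12\,dI/d\theta^*=-3I/(4\theta^*)\ne0$. Theorem \ref{T:root-t}(3) applies to both models with $\Theta=(0,\infty)$. In these models, some error at finite times is therefore unavoidable.
\end{example}

\begin{example}[Information bounded below]
Let $f(x,\vartheta)=-x+\vartheta(2+\sin x)$, so that $I_{\min}=1$. For every $\Sigma>1$, there is an online estimator with $d_W(\sqrt t(\theta_t-\vartheta),\sqrt\Sigma N)=0$ for all $t>0$ and all $\vartheta$. For $\Sigma<1$ no estimator has this property, although the efficient asymptotic variance $1/\mu_\vartheta(\phi^2)$ is less than $1$.
\end{example}

\begin{example}[Nonparametric confidence bands]\label{Ex:kernel}
Let $n=1$, and let $f^*$ satisfy Assumption \ref{A:data} and have two derivatives of polynomial growth. Let $\CH$ be the Sobolev space $H^2(\BR)$, with the inner product whose reproducing kernel is $\mathsf k(x,y)=(1+|x-y|)e^{-|x-y|}$. Put $\varrho(x)=(1+x^2)^q$, $\phi(x)=\varrho(x)\mathsf k(x,\cdot)$ and $b=0$. Then $f(x,\theta)=\varrho(x)\theta(x)$, and for large $q$ Assumption \ref{A:model} holds with $\theta^*=f^*/\varrho$.

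For a compact interval $J$, the restriction map $T:\CH\to H^1(J)$ is Hilbert--Schmidt. If $(g_i)$ is an orthonormal basis of $H^1(J)$, then $\zeta_t\triangleq\sum_i\xi_t(T^\top g_i)g_i$ is a centered Gaussian process on $J$ with covariance $\mathsf k$. By \eqref{E:L2}, Proposition \ref{P:eta}(2) and dominated convergence, $\BE\|T\F_t-\zeta_t\|_{H^1(J)}^2\to0$. Hence, for all $\alpha>0$ and $z>0$,
\[
\lim_{t\to\infty}\BP\Big(|f(x,\theta_t)-f^*(x)|\le z\sqrt{\alpha/2}\,\varrho(x)\text{ for all }x\in J\Big)=\BP\Big(\sup_J|\zeta_0|\le z\Big).
\]
The right side depends on neither $f^*$ nor $\alpha$.
\end{example}

\begin{example}[Discrete observations]
Let $X_{k+1}=\theta^*X_k+\epsilon_{k+1}$ be stationary, with $|\theta^*|<1$ and independent standard Gaussian $\epsilon_k$. With $z\triangleq\alpha X_{k+1}^2/2$, set
\[
\theta_{k+1}=\theta_k+\frac{\alpha X_{k+1}}{1+z}\,(X_k-\theta_kX_{k+1}).
\]
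The residual $X_k-\theta^*X_{k+1}$ is standard Gaussian and independent of $X_{k+1}$. Suppose that $\theta_k\sim\SN(\theta^*,\alpha/2)$ is independent of $(X_k,\epsilon_{k+1})$. Given $X_{k+1}$, the error $\theta_{k+1}-\theta^*$ is then centered Gaussian with variance
\[
\frac\alpha2\cdot\frac{(1-z)^2+4z}{(1+z)^2}=\frac\alpha2.
\]
The product law is thus exactly invariant here as well.
\end{example}

\section{Time Reversal and the Gaussian Coupling}\label{S:reversal}
In this section, Assumption \ref{A:data} holds, $f^*=b+\phi^\top\theta^*$, and $a$ is any gain of class $C^1$ on $[s,t]\times\BR^n$.

\begin{proposition}\label{P:coupling}
Suppose that a function $v>0$ of class $C^1$ satisfies
\begin{equation}\label{E:Lyapunov}
aa^\top-v\,(a\phi^\top+\phi a^\top)=\dot v\,\Id\qquad\text{on }[s,t]\times\BR^n.
\end{equation}
Let $\xi$ be an isonormal process independent of $X$. Then
\[
h\mapsto v_t^{-1/2}\big[\langle M_{t,s},h\rangle+\sqrt{v_s}\,\xi(\eta_{t,s}^\top h)\big]
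\]
is an isonormal process independent of $X_t$.
\end{proposition}

The proof rests on one lemma. For $0\le r\le t-s$, put $\hat X_r\triangleq X_{t-r}$, $\hat a_r\triangleq a(t-r,\hat X_r)$ and $\hat\eta_r\triangleq\eta_{t,t-r}$. By reversibility, $\hat X$ has the same law as $X$. Hence
\[
\hat W_r\triangleq\hat X_r-\hat X_0-\int_0^rf^*(\hat X_u)\,du
\]
is a Brownian motion in the filtration of $\hat X$, whose initial $\sigma$-field contains $\sigma(X_t)$. By \eqref{E:eta-s}, $d\hat\eta_r=-\hat\eta_r\hat a_r\phi(\hat X_r)^\top dr$, so $\hat\eta$ is adapted to this filtration.

\begin{lemma}\label{L:reversal}
Almost surely, $M_{t,t-r}=\int_0^r\hat\eta_u\hat a_u\,d\hat W_u$ for all $r\le t-s$, where the right side is an It\^o integral.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{P:coupling}]
Fix $h\in\CH$ and put $h_u\triangleq\eta_{t,u}^\top h$. Then $\dot h_u=\phi a^\top h_u$ by \eqref{E:eta-s}, and \eqref{E:Lyapunov} gives
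\[
\frac{d}{du}\big(v_u|h_u|^2\big)=\dot v_u|h_u|^2+2v_u\langle h_u,\phi a^\top h_u\rangle=|a^\top h_u|^2.
\]
By Lemma \ref{L:reversal}, $L_r\triangleq\langle M_{t,t-r},h\rangle$ is a continuous local martingale with bracket
\begin{equation}\label{E:bracket}
[L]_r=\int_{t-r}^t|a^\top h_u|^2\,du=v_t|h|^2-v_{t-r}|h_{t-r}|^2\le v_t|h|^2.
\end{equation}
So $\exp(iL_r+\frac12[L]_r)$ is a bounded martingale. Taking $r=t-s$, we find
\[
\BE\Big[\exp\Big(i\langle M_{t,s},h\rangle-\tfrac12v_s|h_s|^2\Big)\,\Big|\,X_t\Big]=e^{-v_t|h|^2/2}.
\]
Conditioning first on the path of $X$ shows that the left side equals $\BE[\exp(i\langle M_{t,s},h\rangle+i\sqrt{v_s}\,\xi(h_s))\mid X_t]$. The exponent is linear in $h$, so the proposition follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:reversal}]
Take partitions $(u_i)$ of $[t-r,t]$ with mesh tending to zero. The left-point Riemann sums of $\int_0^r\hat a\,d\hat X$ are
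\[
-\sum_ia(u_{i+1},X_{u_{i+1}})\,(X_{u_{i+1}}-X_{u_i}).
\]
Since $a$ is of class $C^1$ and $X$ has the quadratic covariation of Brownian motion, Taylor's formula shows that these sums converge in probability to $-\int_{t-r}^ta\,dX-\int_{t-r}^t\dv a\,du$. Subtracting $\int_0^r\hat a_uf^*(\hat X_u)\,du$ and comparing with \eqref{E:Z}, we get
\[
\int_0^r\hat a_u\,d\hat W_u=Z_t-Z_{t-r}\triangleq\hat Z_r.
\]
By continuity this holds for all $r$ simultaneously. A change of variable in \eqref{E:Duhamel} gives $M_{t,t-r}=\int_0^r\hat\eta_u\,d\hat Z_u$ in the Riemann--Stieltjes sense. Since $\hat\eta$ is adapted and of class $C^1$, integration by parts identifies this with the It\^o integral.
\end{proof}

\section{Bounds for the Integrating Factor}\label{S:eta}
From now on Assumptions \ref{A:data} and \ref{A:model} hold and $a=\alpha_t\phi$. Then
\begin{equation}\label{E:contraction}
\partial_t|\eta_{t,s}h|^2=-2\alpha_t|\phi(X_t)^\top\eta_{t,s}h|^2,
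\end{equation}
so $\|\eta_{t,s}\|\le1$.

\begin{proposition}\label{P:eta}
Let $\alpha_t\equiv\alpha>0$, and write $\eta_t\triangleq\eta_{t,0}$.
\begin{enumerate}
\item For $t>0$, we have $\BE|\eta_t^\top\phi(X_t)|^2\le\sum_j\min\{\kappa_j,1/(2\alpha t)\}$.
\item Almost surely, $\eta_th\to0$ for all $h\in\CH$. Also, $\BE|\eta_t^\top h|^2\to0$ for all $h\in\CH$.
\item If $\CH=\BR^d$, then $\BE\|\eta_t\|^2\le Ke^{-t/K}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) The map $r\mapsto\eta_{t,t-r}^\top$ solves the same equation as $r\mapsto\eta_r$, with $\hat X$ in place of $X$. Hence
\begin{equation}\label{E:adjoint}
(\eta_t^\top,X_t)\quad\text{has the same law as}\quad(\eta_t,X_0).
\end{equation}
The function $\mathsf e(t)\triangleq\BE|\eta_t^\top\phi(X_t)|^2=\BE|\eta_t\phi(X_0)|^2$ is therefore nonincreasing, by \eqref{E:contraction}. Let $(e_j)$ be an orthonormal eigenbasis of $\mu(\phi\phi^\top)$. Since $\mathsf e(s)=\sum_j\BE|\phi(X_s)^\top\eta_se_j|^2$, integrating \eqref{E:contraction} gives
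\[
2\alpha t\,\mathsf e(t)\le2\alpha\int_0^t\mathsf e(s)\,ds=\sum_j\BE\big[1-|\eta_te_j|^2\big].
\]
Each summand is at most $1$. For a second bound we use the energy inequality of adaptive filtering (cf.\ \cite{HSK96}). With $\phi=\phi(X_s)$,
\[
\frac{d}{ds}|\eta_se_j-e_j|^2=-2\alpha\big\langle\phi^\top\eta_se_j,\,\phi^\top\eta_se_j-\phi^\top e_j\big\rangle\le\alpha|\phi^\top e_j|^2-\alpha|\phi^\top\eta_se_j|^2.
\]
The integral of the left side over $[0,t]$ is nonnegative. By \eqref{E:contraction}, it follows that $1-|\eta_te_j|^2\le2\alpha\int_0^t|\phi^\top e_j|^2\,ds$. So the $j$th summand is also at most $2\alpha t\kappa_j$, which proves (1).

(2) Since $\sum_j\kappa_j<\infty$, part (1) gives $\mathsf e(t)\to0$. By stationarity, $\BE|\eta_{t,u}\phi(X_u)|^2=\mathsf e(t-u)$. For fixed $s$, \eqref{E:eta-s} yields
\[
\eta_t\phi(X_s)=\eta_{t,s}\phi(X_s)-\alpha\int_0^s\eta_{t,u}\phi(X_u)\,\phi(X_u)^\top\phi(X_s)\,du.
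\]
By the Cauchy--Schwarz inequality, this tends to zero in $L^1$ as $t\to\infty$. Its norm is nonincreasing in $t$, so the convergence is almost sure, simultaneously for all rational $s$. By ergodicity, the points $X_s$ with $s$ rational are almost surely dense in $\BR^n$. By Assumption \ref{A:model}, the ranges of the corresponding operators $\phi(X_s)$ span a dense subspace of $\CH$. As $\|\eta_t\|\le1$, the first claim follows. The second follows from \eqref{E:adjoint} and bounded convergence.

(3) By (2), there is $\tau>0$ with $\BE\|\eta_\tau\|^2<1$. On $L^2(\mu)$, define
\[
Tu(x)\triangleq\BE\big[\|\eta_\tau\|^2u(X_\tau)\mid X_0=x\big].
\]
Submultiplicativity and the Markov property give $\BE\|\eta_{k\tau}\|^2\le\mu(T^k1)\le\|T\|^k$. For $u\ge0$ we have $0\le Tu\le P_\tau u$, where $P_\tau$ is the transition operator of $X$. Thus $\|T\|\le1$. If $\|T\|=1$, there are unit vectors $u_i\ge0$ with $\|Tu_i\|_{L^2}\to1$. Then $\|P_\tau u_i\|_{L^2}\to1$, and the spectral gap \eqref{E:Poincare} forces $u_i\to1$ in $L^2(\mu)$. Hence $\|T1\|_{L^2}=1$. This is impossible, because $0\le T1\le1$ and $\mu(T1)<1$. So $\|T\|<1$, and (3) follows since $\|\eta_t\|$ is nonincreasing.
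\end{proof}

For decreasing learning rates we need an explicit exponent. Put $\Gamma_{s,t}\triangleq\int_s^t\alpha_u\,du$.

\begin{lemma}\label{L:FK}
Let $n=1$, $\CH=\BR$ and $p\ge1$. There is $K_1$, independent of the learning rate, such that for every continuous $\alpha_t\ge0$,
\begin{equation}\label{E:FK}
\|\eta_{t,s}\|_{L^p}\le\exp\Big(-I\,\Gamma_{s,t}+pK_1\int_s^t\alpha_u^2\,du\Big).
\end{equation}
In particular, for the rates \eqref{E:lr} and every $c<I$, we have $\|\eta_{t,s}\|_{L^p}\le Ke^{-c\Gamma_{s,t}}$.
\end{lemma}

\begin{proof}
Let $\mu(u^2)=1$, and put $z\triangleq\|u-\mu(u)\|_{L^2}\le1$. Then
\[
\mu(\phi^2u^2)\ge(1-z^2)I-2z\|\phi^2\|_{L^2}\ge I-3z\|\phi^2\|_{L^2}.
\]
By \eqref{E:Poincare}, for $\varepsilon\ge0$,
\[
\tfrac12\mu(u'^2)+\varepsilon\mu(\phi^2u^2)\ge\lambda_1z^2+\varepsilon I-3\varepsilon z\|\phi^2\|_{L^2}\ge\varepsilon I-K_1\varepsilon^2,\qquad K_1\triangleq\frac{9\mu(\phi^4)}{4\lambda_1}.
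\]
So the Feynman--Kac operator $e^{r(\SL-\varepsilon\phi^2)}$ has norm at most $e^{-r(\varepsilon I-K_1\varepsilon^2)}$ on $L^2(\mu)$. Now $\eta_{t,s}^p=\exp(-p\int_s^t\alpha_u\phi(X_u)^2du)$. For a step function $\alpha$, its expectation is at most the product of these norms with $\varepsilon=p\alpha_u$, which gives \eqref{E:FK}. Continuous $\alpha$ follow by uniform approximation and bounded convergence. The last claim holds because $pK_1\alpha_u\le I-c$ for all large $u$.
\end{proof}

\section{Decreasing Learning Rates}\label{S:decreasing}
We work under the hypotheses of Theorem \ref{T:rate}. Put $w_t\triangleq v_t-\alpha_t/2$, and define $k_t$ by the second equation below:
\[
\dot w=-2I\alpha w-\tfrac12\dot\alpha,\qquad\dot k=-3I\alpha k-2\varkappa\alpha^2w,\qquad w_0=k_0=0.
\]
The first equation follows from \eqref{E:v}, and it shows that $w\ge0$. Applying Lemma \ref{L:ODE} with $(c,p)=(2I,1)$ and then with $(c,p)=(3I,1+\beta)$, and noting that $\beta\delta=\delta$, we get
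\begin{equation}\label{E:asymptotics}
tw_t\to\frac{\beta}{2(2I-\delta)},\qquad\frac{v_t}{\alpha_t}\to\frac{I}{2I-\delta},\qquad\frac{tk_t}{\alpha_t}\to\frac{-\beta\varkappa}{(2I-\delta)(3I-2\delta)}.
\end{equation}
Let $\gamma_j(t,y)$ be the $j$th derivative in $y$ of the density of $\SN(0,v_t)$.

\begin{proposition}\label{P:expansion}
Uniformly over $1$-Lipschitz functions $h$,
\[
\BE h(Y_t)=\int h(y)\big[\gamma_0(t,y)-k_t\gamma_3(t,y)\big]\,dy+o(1/t).
\]
\end{proposition}

\begin{proposition}\label{P:forward}
If $\beta<1$, then $\BE|\theta_t^{\fw}-\theta_t|=O(\alpha_t)$ and $\BE\theta_t^{\fw}-\theta^*=-2\varkappa\alpha_t/I+o(\alpha_t)$.
\end{proposition}

To prove Proposition \ref{P:expansion}, we build an approximate conditional density $R(s,x,\cdot)$ of $Y_s$ given $X_s=x$. The next lemma measures its defect.

\begin{lemma}\label{L:duality}
Let $R(s,x,y)$ be a finite sum of terms $c(s)p(x)\gamma_j(s,y)$, where $c\in C^1$, $p\in C^2$, and $p,p',\SL p$ grow at most polynomially. Let $h\in C^2$ have bounded first and second derivatives. Fix $t$, and put
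\[
h_s(y)\triangleq h(M_{t,s}+\eta_{t,s}y),\qquad H(s)\triangleq\BE\int h_s(y)R(s,X_s,y)\,dy.
\]
Then $H(0)-H(t)=\int_0^t\BE\int h_s(y)\,\SD R(s,X_s,y)\,dy\,ds$, where
\[
\SD R\triangleq-\partial_sR+\SL R-\alpha\phi R_{xy}+\alpha\phi^2\,\partial_y\big(yR+\tfrac\alpha2R_y\big).
\]
\end{lemma}

\begin{proof}
Fix $y$ and use the reversed time $r=t-s$. By Lemma \ref{L:reversal} and It\^o's formula,
\begin{align*}
dh_{t-r}&=\alpha\phi\,\partial_yh_{t-r}\,d\hat W_r+\alpha\phi^2\big(\tfrac\alpha2\,\partial_y^2h_{t-r}-y\,\partial_yh_{t-r}\big)\,dr,\\
dR(t-r,\hat X_r,y)&=R_x\,d\hat W_r+(\SL R-\partial_sR)\,dr.
\end{align*}
Apply the product rule. The stochastic integrals have mean zero, because $\eta\le1$ and $X_s$ and $M_{t,s}$ have moments of all orders. Take expectations, integrate in $y$, and integrate by parts in $y$. The Gaussian decay of $R$ justifies the last two steps.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:expansion}]
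By mollification we may assume that $h$ is as in Lemma \ref{L:duality}. We have $y\gamma_j=-v\gamma_{j+1}-j\gamma_{j-1}$ and $\partial_s\gamma_j=\frac12\dot v\gamma_{j+2}=-\alpha Iw\gamma_{j+2}$. Therefore
\begin{equation}\label{E:D}
\SD(cp\gamma_j)=\big[c\SL p-\dot cp-j\alpha c\phi^2p\big]\gamma_j-\alpha c\phi p'\gamma_{j+1}-\alpha wc(\phi^2-I)p\,\gamma_{j+2}.
\end{equation}
Using Lemma \ref{L:Poisson}, let $\chi$ and $\psi$ be the $\mu$-centered solutions of
\[
\SL\chi=\phi^2-I,\qquad\SL\psi=\phi\chi'+2\varkappa.
\]
The second right side is centered, because $\mu(U'\chi')=-2\mu(U\SL\chi)=-2\varkappa$. Define
\[
R\triangleq\gamma_0-k\gamma_3+\alpha w\chi\gamma_2+R^\circ,\qquad R^\circ\triangleq(\alpha^2w\psi-3\alpha k\chi)\gamma_3-\alpha wk\chi\gamma_5.
\]
By \eqref{E:D} and the equation for $k$,
\begin{align*}
\SD\gamma_0&=-\alpha w(\phi^2-I)\gamma_2,\\
\SD(-k\gamma_3)&=\big[3\alpha k(\phi^2-I)-2\varkappa\alpha^2w\big]\gamma_3+\alpha wk(\phi^2-I)\gamma_5,\\
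\SD(\alpha w\chi\gamma_2)&=\big[\alpha w(\phi^2-I)-(\dot\alpha w+\alpha\dot w+2\alpha^2w\phi^2)\chi\big]\gamma_2\\
&\qquad-\alpha^2w\phi\chi'\gamma_3-\alpha^2w^2(\phi^2-I)\chi\gamma_4.
\end{align*}
The terms in $\gamma_3$ and $\gamma_5$ add up to $-\SL R^\circ$. Hence
\begin{equation}\label{E:residual}
\SD R=-(\dot\alpha w+\alpha\dot w+2\alpha^2w\phi^2)\chi\gamma_2-\alpha^2w^2(\phi^2-I)\chi\gamma_4+(\SD-\SL)R^\circ.
\end{equation}

For $j\ge1$ and $p$ of polynomial growth, call $|c|\,\alpha^{-(j-1)/2}$ the \emph{size} of the term $cp\gamma_j$. Since $|\partial_yh_s|\le\eta_{t,s}$ and $v\ge\alpha/2$, one integration by parts and the Cauchy--Schwarz inequality give
\begin{equation}\label{E:size}
\Big|\BE\int h_s\,c(s)p(X_s)\gamma_j\,dy\Big|\le K\,|c(s)|\,\alpha_s^{-(j-1)/2}\,\|\eta_{t,s}\|_{L^2}.
\end{equation}
Put $\tau\triangleq C_0+s$. By \eqref{E:asymptotics} and the equations for $w$ and $k$,
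\[
w=O(1/\tau),\qquad|k|+|\dot\alpha|+|\dot w|=O(\alpha/\tau),\qquad\dot k=O(\alpha^2/\tau),\qquad1/\tau=O(\alpha).
\]
So the first two terms of \eqref{E:residual} have size $O(\alpha^{3/2}/\tau)$. The terms of $R^\circ$ have size $O(\alpha/\tau)$, and size $O(\alpha^2/\tau)$ once $c$ is replaced by $\dot c$. By \eqref{E:D}, the other three parts of $\SD-\SL$ multiply sizes by $O(\alpha)$, $O(\alpha^{1/2})$ and $O(w)$, respectively. Thus every term of $\SD R$ has size $O(\alpha^{3/2}/\tau)$.

Choose $c_1\in(\delta,I)$. Lemmas \ref{L:duality}, \ref{L:FK} and \ref{L:ODE}, together with \eqref{E:size}, give
\[
|H(0)-H(t)|\le K\int_0^te^{-c_1\Gamma_{s,t}}\,\alpha_s\,\frac{\sqrt{\alpha_s}}{C_0+s}\,ds=o(1/t).
\]
Since $h_t=h$ and $\chi,\psi$ are centered, $H(t)=\int h\,(\gamma_0-k_t\gamma_3)\,dy$. Since $R=\gamma_0$ at $s=0$ and $h(Y_t)=h_0(Y_0)$, we also have
\[
|H(0)-\BE h(Y_t)|\le K\,\BE\eta_{t,0}\le Ke^{-c_1\Gamma_{0,t}}=o(1/t).
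\]
All of these bounds are uniform in $h$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:forward}]
Let $V_t\triangleq\theta^{\fw}_t-\theta_t$. Subtracting \eqref{E:backward} from \eqref{E:forward} gives $dV_t=-\alpha_t\phi^2V_t\,dt+2\alpha_t\,dU(X_t)$. Solving and integrating by parts,
\[
V_t=2\alpha_tU(X_t)-2\alpha_0\eta_{t,0}U(X_0)-2\int_0^t\eta_{t,s}\big(\alpha_s^2\phi(X_s)^2+\dot\alpha_s\big)U(X_s)\,ds.
\]
Here $\delta=0$ and $\dot\alpha=o(\alpha^2)$. Lemmas \ref{L:FK} and \ref{L:ODE} therefore give $\BE|V_t|=O(\alpha_t)$ and, since $\mu(U)=0$,
\[
\BE V_t=-2\int_0^t\alpha_s^2\,\BE\big[\eta_{t,s}\,(U\phi^2)(X_s)\big]\,ds+o(\alpha_t).
\]
By the spectral gap, $\int_s^t\alpha_u(\phi(X_u)^2-I)\,du$ has second moment at most $K\int_s^t\alpha_u^2\,du\le K\alpha_s\Gamma_{s,t}$. Using $|e^{-x}-e^{-y}|\le(e^{-x}+e^{-y})|x-y|$, H\"older's inequality and Lemma \ref{L:FK} with $p=4$, we get
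\[
\|\eta_{t,s}-e^{-I\Gamma_{s,t}}\|_{L^{4/3}}\le K\sqrt{\alpha_s}\,e^{-I\Gamma_{s,t}/2}.
\]
By Lemma \ref{L:ODE}, it follows that
\[
\BE V_t=-2\varkappa\int_0^t\alpha_s^2e^{-I\Gamma_{s,t}}\,ds+o(\alpha_t)=-2\varkappa\alpha_t/I+o(\alpha_t).
\]
Finally, $\BE\theta_t-\theta^*=Y_0\,\BE\eta_{t,0}=o(\alpha_t)$, by \eqref{E:Duhamel} and Lemma \ref{L:reversal}.
\end{proof}

\section{Auxiliary Results and Preliminaries}\label{S:aux}

\subsection{Auxiliary results}

\begin{lemma}\label{L:ODE}
Let $\alpha$ be given by \eqref{E:lr}, let $p\ge0$ and $c>p\delta$, and let $g$ be continuous on $[0,\infty)$ with $t^pg_t\to g_\infty$. Then
\[
t^pe^{-c\Gamma_{0,t}}\to0\qquad\text{and}\qquad t^p\int_0^te^{-c\Gamma_{s,t}}\alpha_sg_s\,ds\to\frac{g_\infty}{c-p\delta}.
\]
\end{lemma}

\begin{proof}
The logarithmic derivative of $t^{-p}e^{c\Gamma_{0,t}}$ is $c\alpha_t-p/t\sim(c-p\delta)\alpha_t$, so this function tends to infinity. The second limit follows from l'H\^opital's rule, applied to the quotient of $\int_0^te^{c\Gamma_{0,s}}\alpha_sg_s\,ds$ by this function.
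\end{proof}

\begin{lemma}[Poisson equation]\label{L:Poisson}
Let $n=1$, and let $p$ be continuous, of polynomial growth, with $\mu(p)=0$. Then $\SL u=p$ has a solution $u\in C^2$ with $\mu(u)=0$ such that $u$ and $u'$ grow at most polynomially.
\end{lemma}

\begin{proof}
Since $\SL u=(mu')'/(2m)$, we take
\[
u'(x)=\frac{2}{m(x)}\int_{-\infty}^xp\,m\,dy=-\frac{2}{m(x)}\int_x^\infty p\,m\,dy.
\]
For large $x$ we have $f^*\le-1$ on $[x,\infty)$, so $m(x+y)\le e^{-2y}m(x)$ for $y\ge0$. The second formula then bounds $u'$ polynomially as $x\to\infty$. The first does so in the same way as $x\to-\infty$. Integrate and subtract the mean.
\end{proof}

\subsection{Preliminaries}
We have used the following standard consequences of Assumption \ref{A:data}; see \cite{BGL14,LS01,Pav14}. The process $X$ does not explode, and $m(x)\le Ke^{-|x|^2/K}$. The measure $\mu$ is the unique invariant law. The transition laws are absolutely continuous and converge to $\mu$ in total variation. The semigroup $P_t$ is self-adjoint on $L^2(\mu)$, with Dirichlet form $\frac12\mu(|\nabla u|^2)$. Consequently $(X_{t-r})_{r\le t}$ has the same law as $(X_r)_{r\le t}$.

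A measure $e^{-V}dx$, with $V\in C^2$ bounded below and $x\cdot\nabla V\ge|x|$ outside a ball, satisfies a Poincar\'e inequality \cite{BBCG08}. Hence there is $\lambda_1>0$ such that
\begin{equation}\label{E:Poincare}
\lambda_1\operatorname{Var}_\mu(u)\le\tfrac12\mu(|\nabla u|^2),\qquad\operatorname{Var}_\mu(P_tu)\le e^{-2\lambda_1t}\operatorname{Var}_\mu(u).
\end{equation}
For continuous $q\ge0$, the Feynman--Kac operators $u\mapsto\BE[e^{-\int_0^tq(X_s)ds}u(X_t)\mid X_0=\cdot\,]$ form the self-adjoint semigroup associated with the form $\frac12\mu(|\nabla u|^2)+\mu(qu^2)$. Finally, given $X_0$, the law of $X$ on $[0,t]$ is equivalent to Wiener measure, with the Girsanov density. In particular, it has full support.

\end{document}
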